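# Sorting with Two-Layer Neural Networks: Tight Bounds on the Size

Claude

*Autonomous unpublished manuscript*

Abstract— **Polynomial size networks of threshold elements with small integer weights can sort in three layers, but not in two. We determine the size that two such layers need to sort $k$ $m$-bit numbers, for all $k\ge2$ and $m\ge1$, up to a constant factor in the exponent. It is $(2k/2^m)^{\Theta(2^m)}$ if $2^m\le k$, and $(2+m-\log k)^{\Theta(k)}$ otherwise. Thus polynomial size is possible exactly when $\min(k,m)$ is bounded. For $n$ $n$-bit numbers the size is $n^{\Theta(n)}$. The earlier lower bound was $2^{\Omega(n)}$, and we show that the two-party discrepancy method cannot give more than $2^{O(n\log\log n)}$. Our lower bounds need small weights only at the output gates. If instead the output weights are unrestricted and the first-layer weights are small, the size for $n$ $n$-bit numbers drops to $2^{\Theta(n)}$.**

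## I. Introduction

A neural network is a circuit of linear threshold elements. Its cost is measured by the number of layers, the number of elements, and the accuracy of the weights. Siu and Bruck [1] showed that multiple addition, multiplication and sorting need only a few layers, even when the size and the integer weights are polynomially bounded.

The number of layers has since been made optimal. It is 2 for multiple addition and 3 for multiplication [2], [3], and it is 3 for sorting [4]. In this paper we ask how much it costs to sort in two layers. We let the length $k$ of the list and the length $m$ of the numbers vary independently, and we give upper and lower bounds that are polynomially related throughout. Logarithms are to base 2.

## II. Two-Layer Networks

The inputs are $N\ge2$ bits, encoded in $\{0,1\}$. A *gate* outputs the sign of an affine function of its inputs, which we may assume is never zero. The coefficients, including the constant term, are its *weights*. In a *two-layer network*, first-layer gates read the inputs, and output gates read the inputs and the first-layer gates. Every output has its own gate. The *size* is the number of gates.

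A *product function* is a function $\chi(u)=\prod_{l=1}^N\varphi_l(u_l)$, where the $\varphi_l$ take complex values of modulus at most 1. For a function $F$ on $\{0,1\}^N$, let

$$\|F\|=\inf\Big\{\sum_i|c_i| \;:\; F=\sum_i c_i\chi_i,\ \text{each }\chi_i\text{ a product function}\Big\}.$$

This is the classical projective tensor norm, with one factor for each bit. Its two-factor version is familiar in communication complexity [5]. We shall use the following properties:

- $\max|F|\le\|F\|$ and $\|FG\|\le\|F\|\,\|G\|$.
- Fixing input bits does not increase the norm.
- The indicator of a subcube has norm 1.
- A function of $t$ bits that is bounded by 1 has norm at most $2^{t/2}$. (Expand it in parities and apply Parseval's identity.)

A real function $F$ *represents* a $\pm1$-valued function $f$ if $fF\ge1$ everywhere. Let $\mu(f)$ be the least norm of a representation. This quantity governs two-layer networks. The sampling step in the next proof is that of Bruck and Smolensky [6].

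**Lemma 1** *(a) If an output gate of a two-layer network computes $f$ with integer weights of absolute sum $W$, then $\mu(f)=O(WN\log N)$, whatever the first-layer weights are.*

*(b) Every $f$ has a two-layer network of size $O(N^5\mu(f)^2)$, with integer weights $O(N^2)$ in the first layer and weights in $\{0,\pm1\}$ at the output.*

*Proof:* (a) Every gate on $N$ bits equals $\operatorname{sgn}\Lambda$ for an integer affine form with $|\Lambda|\le2^{O(N\log N)}$ [7]. Take a modulus $p>2\max|\Lambda|$ of this order. The Fourier coefficients of an interval in $\mathbb Z_p$ have absolute sum $O(\log p)$, and each $e^{2\pi i a\Lambda/p}$ is a product function. So each first-layer gate has norm $O(N\log N)$. The weighted sum at the output gate is a nonzero integer, and hence represents $f$.

(b) Let $p=4N$ and $\omega=e^{2\pi i/p}$. The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/p)$. Apply this independently to each value of each factor of a product function $\chi$. Then $\cos(\pi/p)^N\chi$ is an average of functions $\omega^\Lambda$, where $\Lambda$ is an integer affine form with values in $[0,pN)$. Also $\cos(\pi/p)^N\ge1/2$.

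Any real function $h(\Lambda)$ is a linear combination of the gates

$$\operatorname{sgn}(2\Lambda-2j+1),\qquad 0\le j<pN, \tag{1}$$

with coefficients at most $\max|h|$ in absolute value. Taking real parts, we can therefore represent $f$ by a combination of such gates whose coefficients have absolute sum $O(N^2\mu(f))$.

Sample gates independently, in proportion to the absolute values of their coefficients, and attach the signs of the coefficients. On every input, a sample agrees with $f$ with probability $1/2+\Omega(1/(N^2\mu(f)))$. By Hoeffding's inequality and a union bound, some majority of $O(N^5\mu(f)^2)$ samples is correct on all $2^N$ inputs. ∎

In sorting, the inputs are integers $x_1,\dots,x_k\in[0,M)$, where $M=2^m$, so $N=km$. We write $x_{(r)}$ for the $r$-th smallest, counting repetitions. An output bit $b$ is encoded as $(-1)^b$.

Let $\mu(k,m)$ be the maximum of $\mu(f)$ over the output bits. It is nondecreasing in $k$ and $m$, since we can fix extra numbers to $M-1$ and extra leading bits to 0.

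## III. Classical Bounds for Sorting

We first consider a programmable logic array (PLA), that is, a layer of AND gates on literals followed by a layer of OR gates. Fix a value $v$. For each $j$, specify the first position at which $x_j$ differs from $v$, or that there is none. This defines a subcube on which every comparison with $v$ is decided, and so it is decided whether $x_{(r)}=v$. Hence a PLA with $2^m(m+1)^k$ AND gates can sort.

The best lower bound we know of for $n$ $n$-bit numbers is $2^{\Omega(n)}$. It comes from the reduction of inner product mod 2 to sorting by Siu, Bruck, Kailath and Hofmeister [4], together with the lower bound of Hajnal et al. [3]. We shall use the idea of that reduction in the following form.

Fix a string $\tau$ of $t$ bits. Let $K$ of the numbers, the *probes*, consist of a $t$-bit prefix different from $\tau$, followed by zeros. The other numbers are constants with prefix $\tau$ and low-order parts $0,1,\dots,k-K-1$, where $2\le k-K\le2^{m-t}$. Let $Z$ be the number of probes whose prefix is less than $\tau$. Then the least significant bit $f$ of $x_{(r)}$ satisfies

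$$f=(-1)^{r-Z-1}\qquad\text{whenever }1\le r-Z\le k-K. \tag{2}$$

For $K=\lfloor(k-1)/2\rfloor$ and $r=K+1$ the condition always holds. If moreover $\tau=001$ and the probes have prefixes $a_jb_j0$, then $f$ is inner product mod 2, up to negations.

The bound in [3] is a *discrepancy* bound. One divides the input bits between two parties and finds a distribution under which $f$ has small correlation with every rectangle. When $m\ge k^2$, this method can also yield $m^{\Omega(k)}$, through the discrepancy of comparison [8] and the product theorem of [9]. For $k=m=n$, however, it cannot go beyond $2^{O(n\log\log n)}$.

**Proposition 1** *For every output bit $f$ of sorting, every division of the input bits between two parties, and every input distribution, some rectangle $R$ has $|\mathbb E f1_R|\ge2^{-m}(C\log(m+1))^{-k}$. Here $C$ is an absolute constant.*

*Proof:* Use the two-factor version of the norm, with one factor for each party. Fix $v$ and $j$. Let $i$ and $i'$ be the first positions, among those held by the respective parties, at which $x_j$ differs from $v$. Use $m+1$ if there is none. Writing $v_i$ for the $i$-th bit of $v$, with $v_{m+1}=0$, we have

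$$1[x_j<v]=v_i\,1[i<i']+v_{i'}\,1[i'<i].$$

By the Fourier expansion of an interval, this has norm $O(\log(m+1))$. The same holds for $1[x_j>v]$ and $1[x_j=v]$.

Summing over $v$ and the $3^k$ outcomes of the comparisons, $f$ has norm at most $2^mO(\log(m+1))^k$. Since $\mathbb Ef^2=1$, some two-factor product function has correlation with $f$ at least the reciprocal of this. Such a function is a combination of rectangles whose coefficients have absolute sum at most 16. ∎

## IV. Main Results

For $k\ge2$ and $m\ge1$, define

$$\Phi(k,m)=\begin{cases}2^m\log(2k/2^m)&\text{if }2^m\le k,\\ k\log(2+m-\log k)&\text{if }2^m>k.\end{cases}$$

**Theorem 1** *(a) Sorting of $k$ $m$-bit numbers is computable by a two-layer network of size $2^{O(\Phi(k,m))}$, with integer weights $O(k^2m^2)$ in the first layer and weights in $\{0,\pm1\}$ at the outputs.*

*(b) Fix $c>0$. Suppose a two-layer network of size $S$ sorts $k$ $m$-bit numbers, and its output gates have integer weights of absolute value at most $S^c$. Then $S\ge2^{\Omega(\Phi(k,m))}$, with a constant depending only on $c$. The first-layer weights may be arbitrary real numbers.*

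Note that $\Phi\ge\frac12\log N$. In the first case $\Phi\ge\log 2k$ and $N\le k^2$. In the second, with $u=2+m-\log k$, we have $\Phi\ge\log ku$ and $N\le(ku)^2$. Every sorting network has $S\ge N$. By Lemma 1, it therefore suffices to prove

$$\Omega(\Phi)-O(\log N)\ \le\ \log\mu(k,m)\ \le\ O(\Phi). \tag{3}$$

We do so in parts A to C. First we record a consequence.

**Corollary 1** *A family of sorting problems has two-layer networks with polynomial size and polynomially bounded integer weights if and only if $\min(k,m)$ is bounded.*

*Proof:* If $\min(k,m)$ is bounded, then $\Phi=O(\log N)$. For the converse, there are three ranges.

- If $M\le\sqrt k$, then $\Phi\ge(M/4)\log N$.
- If $\sqrt k<M\le k^2$, then $\Phi\ge\sqrt k$ and $\log N=O(\log k)$.
- If $M>k^2$, then $\Phi\ge k\log(m/2)$.

In each range, $\Phi/\log N$ tends to infinity with $\min(k,m)$. ∎

### A. Lower Bounds

As in the discriminator method of [3], we look for a distribution under which every product function has small correlation with $f$. If the probes are independent, the expectation factors over the probes. The main point is that a single comparison with a constant already has polynomially small correlation with product functions.

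**Lemma 2** *Let $k\ge3$, let $t$ be even with $2\le t\le m-\lceil\log k\rceil$, and let $K=\lfloor(k-1)/2\rfloor$. Then $\mu(k,m)\ge(t/4)^{K/2}$.*

*Proof:* Use (2) with $\tau=1010\cdots10$ and $r=K+1$. Choose the prefix of each probe independently, as follows. Pick $i$ uniformly from $\{1,\dots,t\}$. Copy $\tau$ before position $i$, flip position $i$, and choose the later bits uniformly. The prefix is less than $\tau$ exactly when $i$ is odd. So $f$ is, up to a fixed sign, the product of the signs $(-1)^i$ over the probes.

We claim that $|\mathbb E(-1)^i\chi|\le2/\sqrt t$ for every product function $\chi$ of one prefix. The expectation is affine in each value of each $\varphi_l$, so we may assume these values have modulus 1. After multiplying by constants of modulus 1, we have $\varphi_l(\tau_l)=1$ and $\varphi_l(1-\tau_l)=z_l$. Put

$$A_i=\prod_{l>i}\frac{1+z_l}{2},\qquad \delta_i=A_i-A_{i-1}=\frac{1-z_i}{2}A_i.$$

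Since $|z_i|=1$, we have $|\delta_i|^2=|A_i|^2-|A_{i-1}|^2$. Hence $\sum_i|\delta_i|^2\le1$. Also $z_iA_i=A_i-2\delta_i$, and $\sum_{i=1}^t(-1)^iA_i=\sum_{i\text{ even}}\delta_i$. Therefore

$$t\,\mathbb E(-1)^i\chi=\sum_{i=1}^t(-1)^iz_iA_i=2\sum_{i\text{ odd}}\delta_i-\sum_{i\text{ even}}\delta_i.$$

The claim follows from the Cauchy–Schwarz inequality. By independence, every $F$ that represents $f$ satisfies $1\le\mathbb EfF\le\|F\|(2/\sqrt t)^K$. ∎

Lemmas 1(a) and 2, with the PLA of Section III, give the following for the problem studied in [1].

**Theorem 2** *In every two-layer network that sorts $n$ $n$-bit numbers with integer output weights, the weights of some output gate have absolute sum at least $n^{(1/4-o(1))n}$. A PLA of size $n^{(1+o(1))n}$ sorts these numbers.*

So for this problem, two layers of small-weight neurons have at most a polynomial advantage over a PLA.

When the numbers are short, there is room for only a few constants in (2). The output then alternates on a narrow range of values of $Z$, and we detect this by a finite difference.

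**Lemma 3** *If $32\le M\le k$, then $\mu(k,m)\ge(2k/M)^{M/64}/k$.*

*Proof:* Let $D=M/32$ and $K=k-D-1\ge k/2$. Use (2) with $\tau=001$ and probe prefixes $a_jb_j0$, where the bits $a_j,b_j$ are uniform and independent. Let $z$ be a most likely value of $Z$, and take $r=z+D+1$. Define

$$\psi=\sum_{i=0}^D(-1)^{D-i}\binom Di1[Z=z+i].$$

By (2), $\psi$ has the sign of $f$ wherever it is nonzero. So every representation $F$ of $f$ has $\mathbb E\psi F\ge\Pr(Z=z)\ge1/k$.

Now $\psi$ is the average of $w^{Z-z}(w^{-1}-1)^D$ over the unit circle $|w|=1$. For a product function $\chi$, each probe contributes to $\mathbb E\chi w^Z$ a factor of modulus at most $\sigma_1/2$, where $\sigma_1\ge\sigma_2$ are the singular values of

$$\begin{pmatrix}w&1\\1&1\end{pmatrix}.$$

We have $\sigma_1^2+\sigma_2^2=4$ and $\sigma_1\sigma_2=|w-1|$. Thus $\sigma_2\ge|w-1|/2$ and $\sigma_1/2\le e^{-|w-1|^2/32}$. It follows that

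$$|\mathbb E\psi\chi|\le\max_{u\ge0}u^De^{-Ku^2/32}=\Big(\frac{16D}{eK}\Big)^{D/2}\le\Big(\frac M{2k}\Big)^{M/64}.$$

Comparing the two estimates proves the lemma. ∎

*Proof of the lower bound in (3):* If $M\le k$, use Lemma 3, or note that $\Phi=O(\log N)$ when $M<32$.

Let $M>k$ and $\Delta=m-\log k$. If $k<32$, again $\Phi=O(\log N)$, so assume $k\ge32$. If $\Delta<18$, then $\Phi=O(k)$, and Lemma 3 with $\lfloor\log k\rfloor$ bits gives $\mu(k,m)\ge2^{k/128}/k$. If $\Delta\ge18$, Lemma 2 applies with an even $t\ge\Delta-2\ge16$ and gives $\log\mu(k,m)=\Omega(k\log(2+\Delta))$. ∎

### B. Sorting Short Numbers

Throughout this part $M\le k$. Fix an output bit $f$ of $x_{(r)}$, and let $U\subseteq[0,M)$ be the set of values for which it equals $-1$. For a set $I$ of values, let $\nu(I)$ be the number of $j$ with $x_j\in I$. Let $f_I=-1$ if $x_{(r)}\in I\cap U$, and $f_I=1$ otherwise. Then $f=f_{[0,M)}$, and $f_{I\cup J}=f_If_J$ for disjoint sets. Put

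$$y_v=\nu([0,v))-r+\tfrac12,\qquad q_v=y_vy_{v+1}.$$

The $y_v$ lie in $\mathbb Z+\frac12$, are nondecreasing in $v$, and satisfy $|y_v|\le k$. Moreover $q_v<0$ exactly when $x_{(r)}=v$. Hence

$$\prod_{v\in I\cap U}4q_v\quad\text{represents }f_I. \tag{4}$$

This already gives $\log\mu=O(M\log k)$. To reach $O(M\log(2k/M))$ we need two improvements. The first is a better estimate of the norm of the product. The second is a way to leave out the factors that are small.

A *cell* of depth $d$ is the interval of all values with a given $d$-bit prefix. For a cell $I$ we have $\|\nu(I)\|\le k$. Consequently $\|y_v\|\le(d+2)k$ if $v$ is an endpoint of a cell of depth $d$.

**Lemma 4** *If $P$ is a cell of depth $d$ and length $\ell$, and $V\subseteq P$, then*

$$\Big\|\prod_{v\in V}q_v\Big\|\le e^{14\ell}\big((d+9)k\big)^{2|V|}.$$

*Proof:* Write $P=[a,a+\ell)$. For $a\le v\le a+\ell$, the binary expansion of $v-a$ gives $y_v=y_a+\sum_I\nu(I)$, with at most one subcell $I$ of each length $\ell2^{-t}$, $t\ge0$. A given subcell $I$ is used by at most $|I|$ values of $v$.

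Expand the product of the $2|V|$ factors $y_v$. In one monomial, consider the part $\prod_I\nu(I)^{h_I}$ formed by the cells of length $\ell2^{-t}$. Each $h_I$ is at most $2\ell2^{-t}$. Let $h=\sum_Ih_I$, and let the $z_I$ be independent and uniform on the unit circle. The multinomial theorem gives

$$\prod_I\nu(I)^{h_I}=\frac{\prod_Ih_I!}{h!}\ \mathbb E\Big[\Big(\sum_Iz_I\nu(I)\Big)^h\prod_I\bar z_I^{\,h_I}\Big].$$

The inner sum is a sum of $k$ functions, one for each $x_j$. Each is a subcube indicator times a function of $t$ bits that is bounded by 1. So the inner sum has norm at most $k2^{t/2}$, and

$$\Big\|\prod_I\nu(I)^{h_I}\Big\|\le\frac{(2\ell2^{-t})^h(k2^{t/2})^h}{h!}\le(k2^{-t/4})^h\exp(2\ell2^{-t/4}).$$

Multiply over $t$ and sum over the monomials. Since $\sum_{t\ge0}2^{-t/4}<7$, the total is at most $e^{14\ell}(\|y_a\|+7k)^{2|V|}$. ∎

The values $v$ at which $|y_v|$ is small form an interval that contains few inputs. We shall sum over all guesses for this interval and treat it by interpolation. A Chebyshev polynomial, used as an amplifier as in [10], makes a correct guess outweigh the incorrect ones.

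**Lemma 5** *There is an absolute constant $\rho_0$ with the following property. If $P$ is a cell of length $\ell$ and $\rho=k/\ell\ge\rho_0$, then $\mu(f_P)\le\rho^{12\ell}$.*

*Proof:* We use induction on $\ell$. All implied constants are absolute, and $\rho_0$ is taken large enough for the inequalities below. The depth $d$ of $P$ is at most $\log\rho$, because $M\le k$. Let $L$ be the power of two with $\rho^2\le L<2\rho^2$.

If $\ell<L$, then $k<2\rho^3$. By Lemma 4, the representation (4) has norm at most $\rho^{9\ell}$.

Otherwise, divide $P$ into consecutive cells $P_1,\dots,P_L$ of length $s=\ell/L$. Then $k/s=\rho L<2\rho^3$. By induction, $f_{P_c}$ has a representation $F_c$ of norm $\rho^{O(s)}$. Let $Y_{c-1}$ and $Y_c$ be the functions $y_v$ at the left and right endpoints of $P_c$. Their norms are at most $(d+\log L+2)k\le\rho k$.

For $1\le a<b\le L$, put

$$I_{ab}=\bigcup_{a<c<b}P_c,\qquad J_{ab}=P_a\cup I_{ab}\cup P_b,\qquad \nu_{ab}=\nu(I_{ab})=Y_{b-1}-Y_a.$$

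*Step 1: an interval with few inputs.* Let $g$ be the polynomial of degree less than $16s$ such that $g(h)=1[h>0]$ for all $h\in\mathbb Z+\frac12$ with $|h|<8s$. Let

$$R(y)=\frac1{(8s)!}\prod_{h\in\mathbb Z+\frac12,\ |h|<4s}(y-h).$$

On $\mathbb Z+\frac12$, the polynomial $R$ takes integer values and vanishes exactly when $|y|<4s$.

Each factor $Y_c-h$ has norm at most $2\rho k$. With $j=16s-1$, the denominators in Lagrange's formula for $g$ have absolute values $i!\,(j-i)!$. So $\|g(Y_c)\|\le(4\rho k)^j/j!=\rho^{O(s)}$. Likewise $\|R(Y_c)\|\le\rho^{O(s)}$. Define

$$G^0_{ab}=1+\sum_{a<c<b}\big(g(Y_c)-g(Y_{c-1})\big)(F_c-1),$$

$$G_{ab}=G^0_{ab}+(1+\|G^0_{ab}\|)\,R(Y_a)^2.$$

We claim that $f_{I_{ab}}G_{ab}\ge1$ whenever $\nu_{ab}\le4s$.

Suppose first that $|Y_a|<4s$. Then $R(Y_a)=0$, and $Y_a,\dots,Y_{b-1}$ are interpolation points. So $g(Y_c)-g(Y_{c-1})$ is the indicator of $x_{(r)}\in P_c$. Thus $G_{ab}=F_c$ if $x_{(r)}\in P_c\subseteq I_{ab}$, and $G_{ab}=1$ if $x_{(r)}\notin I_{ab}$.

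If instead $|Y_a|>4s$, then $Y_a$ and $Y_{b-1}$ have the same sign, so $f_{I_{ab}}=1$. Also $R(Y_a)^2\ge1$, so $G_{ab}\ge1$. This proves the claim.

Hence $H_{ab}=F_aG_{ab}F_b$ has norm $\rho^{O(s)}$, and $f_{J_{ab}}H_{ab}\ge1$ whenever $\nu_{ab}\le4s$.

*Step 2: the representation.* Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Define

$$B_{ab}=T_\ell\Big(1+\frac{4s-\nu_{ab}}k\Big),\qquad Q_{ab}=\prod_{v\in U\cap(P\setminus J_{ab})}\frac{q_v}{s^2},$$

$$F=\sum_{a<b}B_{ab}H_{ab}Q_{ab}.$$

The Chebyshev recurrence gives $\|T_\ell(G)\|\le(2\|G\|+1)^\ell$ for every function $G$, so $\|B_{ab}\|\le\rho^{2\ell}$. Lemma 4 gives $\|Q_{ab}\|\le\rho^{9\ell}$. Finally $\sum\|H_{ab}\|\le\rho^{O(s)}\le\rho^\ell$, since $\ell\ge\rho^2s$. Thus $\|F\|\le\rho^{12\ell}$.

*Step 3: correctness.* Fix an input. If $\nu_{ab}\le4s$, then $B_{ab}\ge1$, and the term $(a,b)$ has the sign of $f_P$. If $\nu_{ab}>4s$, then $|B_{ab}|\le1$. We find one term of the first kind that outweighs all terms of the second.

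Call $P_c$ *far* if $Y_c<-s$ or $Y_{c-1}>s$. The cells that are not far are consecutive. If there are at least two, let $P_\alpha$ and $P_\beta$ be the first and the last. Otherwise choose $\beta=\alpha+1$ so that every cell other than $P_\alpha,P_\beta$ is far.

In both cases $\nu_{\alpha\beta}\le2s$. Also $|q_v|\ge s^2$ on $P\setminus J_{\alpha\beta}$, and $|q_v|\le s^2$ on $I_{\alpha\beta}$. The remaining $2s$ values have $|q_v|\le k^2$. Consequently $|Q_{\alpha\beta}|\ge1$, and for every pair $(a,b)$,

$$|Q_{ab}|\le\prod_{v\in U\cap P}\max\Big(1,\frac{|q_v|}{s^2}\Big)\le(k/s)^{4s}|Q_{\alpha\beta}|.$$

So the terms with $\nu_{ab}>4s$ have total absolute value at most $\rho^{O(s)}|Q_{\alpha\beta}|$. On the other hand, the inequality $T_\ell(1+\varepsilon)\ge\frac12(1+\sqrt{2\varepsilon})^\ell$ gives

$$B_{\alpha\beta}\ge\tfrac12\big(1+2\sqrt{s/k}\big)^\ell\ge\tfrac12e^{\ell\sqrt{s/k}}\ge\tfrac12e^{s\sqrt\rho}.$$

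Therefore $f_PF\ge\big(\frac12e^{s\sqrt\rho}-\rho^{O(s)}\big)|Q_{\alpha\beta}|\ge1$. ∎

*Proof of the upper bound in (3) for $M\le k$:* Fix a power of two $L_0\ge\rho_0$. If $M<L_0$, then (4) gives $\log\mu(f)=O(\log k)=O(\Phi)$. Otherwise divide $[0,M)$ into $L_0$ equal cells and multiply their representations from Lemma 5. This gives

$$\mu(f)\le(L_0k/M)^{12M}=2^{O(\Phi)}.\qquad∎$$

### C. Sorting Long Numbers

It remains to prove the upper bound in (3) for $M>k$.

Suppose first that $m\ge2\log k$. Equality of two bits $a,b$ has indicator $(1+(-1)^{a+b})/2$, so equality of two strings has norm 1. Summing over the first position of disagreement gives $\|1[x_l<x_j]\|\le m$. If ties are broken by index, the indicator that $x_l$ precedes $x_j$ therefore has norm at most $m+1$.

Now sum over the index $j$ of rank $r$ and over the set of indices that precede it. In each term, multiply the $k-1$ comparison indicators by the required bit of $x_j$, encoded as $\pm1$. The sum is exactly $f$, so

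$$\mu(k,m)\le k2^k(m+1)^k=2^{O(\Phi)}.$$

Suppose next that $\log k<m<2\log k$. Let $m_0=\lfloor\log k\rfloor$ and $t=m-m_0$. Apply the PLA construction of Section III to the $t$-bit prefixes. It partitions the inputs into at most $2^t(t+1)^k$ subcubes. On each of them the prefix of $x_{(r)}$ is fixed, as are the sets of numbers with smaller, equal and larger prefixes.

On such a subcube, $f$ is either constant or an output bit for sorting the last $m_0$ bits of at most $k$ specified numbers. By part B, that bit has a representation of norm $2^{O(k)}$. Multiplying by the subcube indicators and adding gives

$$\mu(k,m)\le2^t(t+1)^k2^{O(k)}=2^{O(\Phi)}.$$

This completes the proof of (3), and of Theorem 1. ∎

### D. Large Weights at the Output

By Theorem 1, unlimited accuracy in the first layer can change the size only polynomially. The output layer is different. With large weights, one term of a sum can dominate all the others, as in the usual simulation of a decision list by a threshold gate.

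**Theorem 3** *Sorting of $k$ $m$-bit numbers is computable by a two-layer network of size $2^{O(k+m)}$, with integer weights $O(k^3m)$ in the first layer and unrestricted output weights.*

*Proof:* Consider bit $i$ of $x_{(r)}$. Let $w$ range over the vectors in $\{-1,0,1\}^k$ with exactly $r-1$ entries $-1$ and exactly one zero, at position $j(w)$. There are fewer than $B=k2^k$ of them.

If $w$ maximizes $w\cdot x=\sum_jw_jx_j$, then $w_l<w_{l'}$ implies $x_l\le x_{l'}$, since otherwise an exchange would increase the sum. So every maximizer has $x_{j(w)}=x_{(r)}$. Writing $x_{j,i}$ for bit $i$ of $x_j$, we obtain

$$f=\operatorname{sgn}\sum_w(-1)^{x_{j(w),i}}B^{\,w\cdot x}.$$

Cut each $x_j$ into $d=\lceil m/\lambda\rceil$ digits of $\lambda=\lceil\log k\rceil$ bits. For fixed $w$, the value $w\cdot x$ is determined by the $d$ signed sums of corresponding digits. Each sum has absolute value less than $2k^2$, so it is determined by its residue modulo $p=4k^2$.

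Let $\omega=e^{2\pi i/p}$. Fourier expansion on $\mathbb Z_p^d$ writes $B^{w\cdot x}$ as a combination of $p^d\le p2^{4m}$ functions $\omega^\Lambda$, with $\Lambda$ an integer linear form in the input bits. Since $p$ is even, the sign $(-1)^{x_{j(w),i}}$ can be absorbed into $\Lambda$. Reduce the coefficients of $\Lambda$ modulo $p$, take real parts, and use the $pN$ gates (1) for each form. Over all outputs, the first layer has at most $N\cdot B\cdot p2^{4m}\cdot pN=2^{O(k+m)}$ gates. ∎

For $k=m=n$, Theorem 3 is tight up to the constant in the exponent. Forster et al. [11] proved that a two-layer network for inner product mod 2 on $K$ pairs, with integer first-layer weights at most $W$ and an unrestricted output gate, has size $\Omega(2^{K/2}/(KW))$. For polynomial $W$, the reduction in Section III turns this into a lower bound of $2^{\Omega(n)}$ for sorting.

## V. Conclusion

We have determined the size of two-layer sorting networks with small weights, for every number and length of the inputs, up to a constant factor in the exponent. At polynomial size and weights, the third layer can be removed exactly when $\min(k,m)$ is bounded.

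For $n$ $n$-bit numbers, the size depends on where the accuracy is available. It is $n^{\Theta(n)}$ when the output weights are small, and $2^{\Theta(n)}$ when only the first-layer weights must be small.

We have not determined the constants in the exponents. Our lower bounds also do not apply when the weights in both layers are unrestricted.
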